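# Exploiting a common environmental resource with time-varying consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feedback-evolving game, replicator populations and a shared resource change together. Paarporn and Nelson found the constant consumption rate that is best, at steady state, for an "irresponsible" population facing one "responsible" population. We keep their assumptions on each population, and allow arbitrary time-varying rates, any interior initial state, and any number $m$ of responsible populations. For $m=1$, the best total consumption over a horizon $T$ is $T$ times their value, up to a bounded error. In the regime where they prescribe the largest sustainable rate, no constant rate attains that value, and we find the sharp coefficient of the $\log T$ loss of policies that do not depend on the horizon. For general $m$, varying the rate multiplies the steady-state optimum by at most $\min\{m,1+m_{++}\}$ in the long run, and asymptotically by at most $\min\{m,1+m_+\}$ over a long known horizon. Here $m_+$ counts the responsible populations that reward mutual cooperation, and $m_{++}$ those that reward it more than unilateral cooperation. Each factor is best possible for every $m$ and every value of its count.

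## I. Introduction

Communities that draw on one fishery or aquifer rarely follow the same rules. Restraint by some of them creates a surplus that others can take. Feedback-evolving games [1] model this situation by letting the incentives for restraint depend on the state of the resource.

Paarporn and Nelson [2] studied a responsible population, which could sustain the resource alone, together with an irresponsible one. Their main theorem gives the constant consumption rate that maximizes the steady-state consumption of the irresponsible population. It rests on local stability and, in one regime, on an optimistic choice from a continuum of equilibria. Vahmian and Paarporn [3] extended it to a game among several irresponsible populations, again with constant rates and one responsible population. Other two-population dynamics appear in [4]. Dynamic control of incentives and opinions was studied in [5], where the numerically computed controls produce large oscillations.

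An authority that sets a consumption rate can also change it. It may build up cooperation among its neighbors and then harvest before they react. This leads to the question:

> *How much more can the irresponsible population take if its rate may vary in time?*

We work under the assumptions of [2] on each population, from any interior initial state, with $m\ge1$ responsible populations. The contributions are:

- A global analysis of constant rates, which identifies the supremum $U^*$ of their long-run consumption.
- For $m=1$, a proof that the optimum over all policies is $U^*T+O(1)$, together with the sharp order of the loss when the horizon is unknown.
- For every $m$, the exact worst-case gain over $U^*$, both in the long run and over long known horizons.
- The exact incentive thresholds at which a population can make such gains possible.

Several tools are borrowed. Removing a total derivative from a harvesting objective is classical [6], and it underlies dissipativity proofs of steady-state optimality [7]. Our Lyapunov function is of Volterra type, as in [8]. The role of convexity in periodic operation is known from chemostats [9]. Our lower bounds adapt the idea of luring and then exploiting a learner, and the equal-revenue examples, of Braverman et al. [10]. Continuous-time limits for play against learners appear in [11], [12], and [12] also studies unknown horizons. In our setting the exploiter acts only through the resource, and payoffs within each population are frequency dependent.

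Section II gives the model and Section III treats constant rates. Section IV states the main results, and Section V examines the two thresholds. All proofs are in the Appendix.

## II. Model

### A. Preliminaries on feedback-evolving games

Let $n\in[0,1]$ be the resource level and $x$ the fraction of low consumers in a population. The payoff advantage of low over high consumption is
$$g(x,n)=(1-n)\big(rx+s(1-x)\big)-n\big(\tau x+p(1-x)\big).$$
In the notation of [2], $r=\delta_{RT0}$, $s=\delta_{SP0}$, $\tau=\delta_{TR1}$ and $p=\delta_{PS1}$. Thus $r$ is the incentive for *mutual* cooperation in a depleted environment, and $s$ is the incentive for *unilateral* cooperation. Low consumers restore the resource at rate $\theta>0$, and high consumers degrade it at rate $\alpha>0$.

### B. Model: several populations and a time-varying rate

Populations $1,\dots,m$ are responsible, with fractions $x=(x_1,\dots,x_m)$ of low consumers. Population $0$ is irresponsible, with fraction $y$. Its degradation rate is a *policy* $u$, meaning any locally integrable function $u:[0,\infty)\to[0,\infty)$. Put
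$$k_i=\theta_i+\alpha_i,\qquad A=\sum_{i=1}^m\alpha_i,\qquad h(x)=\sum_{i=1}^m k_ix_i-A.$$
For $\epsilon>0$, the dynamics are
$$\begin{aligned}\dot x_i&=x_i(1-x_i)g_i(x_i,n),\qquad \dot y=y(1-y)g_0(y,n),\\ \dot n&=\epsilon n(1-n)\big(h(x)+\theta_0y-u(t)(1-y)\big).\end{aligned}\tag{1}$$
The initial state is an arbitrary fixed point of the open cube $(0,1)^{m+2}$, and the solution stays in that cube. The system of [2] is the case of $m=1$ and constant $u$. The following assumptions, taken from [2], hold throughout.

**Assumption 1.** Every population has $\tau_i,p_i>0$. Population $0$ has $r_0,s_0<0$.

**Assumption 2.** For $i=1,\dots,m$,
$$s_i>0,\qquad \max\Big\{-\tau_i,\,-\frac{\theta_i}{\alpha_i}s_i\Big\}<r_i<\frac{\tau_i}{p_i}s_i .$$

The authority of population $0$ values its total consumption
$$J_T(u)=\int_0^T u(t)n(t)\,dt .$$
At a steady state, the integrand is the utility used in [2].

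## III. Stability analysis under constant rates

For $i\ge1$, write $g_i(x_i,n)=D_i(x_i)\big(N_i(x_i)-n\big)$, where
$$D_i(\xi)=(r_i+\tau_i)\xi+(s_i+p_i)(1-\xi)>0,\qquad N_i(\xi)=\frac{r_i\xi+s_i(1-\xi)}{D_i(\xi)}.$$
With $Y_i=\tau_is_i-r_ip_i>0$, we have $N_i'=-Y_i/D_i^2$. So $N_i$ decreases from $v_i=s_i/(s_i+p_i)$ to $\ell_i=r_i/(r_i+\tau_i)$.

Let $X_i(n)$ equal $1$ for $n\le\ell_i$, $N_i^{-1}(n)$ on $[\ell_i,v_i]$, and $0$ for $n\ge v_i$. This is the cooperation level that population $i$ approaches if the resource stays at $n$. With $X=(X_1,\dots,X_m)$, define
$$H(n)=h(X(n)),\qquad U^*=\max_{0\le n\le1}nH(n).$$
The function $H$ is continuous and nonincreasing, with $H(1)=-A$. Assumption 2 gives $N_i(\alpha_i/k_i)>0$, so $H(0)>0$ and $U^*>0$.

**Theorem 3.1.** Let $n^*\in(0,1)$, and let $\bar n_T=\frac1T\int_0^Tn\,dt$.

1. Let $u\equiv\alpha$. If $H(n^*)<\alpha$, then $\limsup\bar n_T\le n^*$. If $H(n^*)>\alpha$, then $\liminf\bar n_T\ge n^*$.
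2. Let $u\equiv\alpha=H(n^*)$, and suppose $0<X_j(n^*)<1$ for some $j$. Then $(x,n)\to(X(n^*),n^*)$ and $\int_0^\infty|x-X(n^*)|^2dt<\infty$.
3. Every constant rate has $\limsup J_T/T\le U^*$. The supremum of $\liminf J_T/T$ over constant rates is $U^*$.
4. If $H(n^*)>0$, some policy has $n(t)=n^*$ for all large $t$. Under it, $x\to X(n^*)$ and $J_T/T\to n^*H(n^*)$.

For $m=1$, item 2 makes the local convergence to the sustained equilibrium in [2] global. Item 3 shows that $U^*$ is the benchmark for constant rates for every $m$.

## IV. Results: dynamic exploitation of resources

### A. One responsible population

Let $m=1$ and drop the index from $r,s,\tau,p,k$. Here $U^*$ is the optimal value in [2]. Let $\alpha^*$ be the optimal rate computed there. The two regimes of [2] are separated by the positive root $C$ of
$$C^2+\Big(\tau+\frac{\theta_1}{k}p\Big)C-\frac{\theta_1}{k}\tau s=0 .$$

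**Theorem 4.1 (Optimal consumption over all policies).** Let $m=1$. Under Assumptions 1 and 2, from every interior initial state,
$$\sup_uJ_T(u)=U^*T+O(1).$$

(a) If $r\ge C$, then $\alpha^*=\theta_1$ and $U^*=\theta_1r/(r+\tau)$. Every constant rate, including $\alpha^*$, has $\limsup J_T/T<U^*$. Moreover,
$$\min_u\ \limsup_{T\to\infty}\frac{U^*T-J_T(u)}{\log T}=\frac{\theta_1}{d\,(r+\tau)},\qquad d=\begin{cases}1,&r>C,\\2,&r=C.\end{cases}$$

(b) If $r<C$, the constant rate $\alpha^*$ has $J_T=U^*T+O(1)$.

So no schedule, however irregular, exceeds the value of [2] by more than a bounded total amount. In regime (b), the rate of [2] is optimal among all policies up to a bounded error. In regime (a), that rate never reaches the optimistic equilibrium selected in [2]. The value is still attainable as a long-run average, but only by varying the rate.

### B. Any number of responsible populations

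We distinguish what can be sustained forever from what can be collected by a known date:
$$U_\infty=\sup_u\liminf_{T\to\infty}\frac{J_T(u)}T,\qquad U_{\rm fin}=\limsup_{T\to\infty}\ \sup_u\frac{J_T(u)}T .$$
By Theorem 3.1, $U^*\le U_\infty\le U_{\rm fin}$. Let
$$m_+=\#\{i\ge1:r_i>0\},\qquad m_{++}=\#\{i\ge1:r_i>s_i\}.$$

**Theorem 4.2 (Sharp gain from varying the rate).** Under Assumptions 1 and 2, from every interior initial state:

(a) $U_\infty\le\min\{m,1+m_{++}\}\,U^*$.

(b) $U_{\rm fin}\le\min\{m,1+m_+\}\,U^*$.

(c) For each $m\ge1$ and each $m_{++}\in\{0,\dots,m\}$, the factor in (a) is the supremum of $U_\infty/U^*$ over the parameters of the responsible populations. For each $m\ge1$ and each $m_+\in\{0,\dots,m\}$, the factor in (b) is the supremum of $U_{\rm fin}/U^*$, even among instances with $m_{++}=0$.

Both factors equal $1$ when $m=1$, and both can equal $m$ in general. If $r_i\le s_i$ for all $i$, no policy beats $U^*$ in the long run, although a known deadline may be worth a factor close to $m$. If $r_i\le0$ for all $i$, even a deadline gives no first-order gain. All policies constructed in the proofs have bounded rates.

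## V. Comparison of cooperation incentives

Two mechanisms lie behind Theorem 4.2. If $r_i>0$, high consumers in population $i$ become exponentially rare while $n<\ell_i$. They then need a proportionally long time to return once the resource rises. If $r_i>s_i$, the steady-state contribution of population $i$ also has a strictly convex piece, so oscillations can raise its average.

Both thresholds are exact for each individual population.

**Proposition 5.1.** Fix any population 1 that satisfies Assumptions 1 and 2. Consider adding a second responsible population with $r_2=0$.

(a) Some such addition gives $U_{\rm fin}>U^*$ if and only if $r_1>0$.

(b) Some such addition gives $U_\infty>U^*$ if and only if $r_1>s_1$.

The numerical study in [2] suggests that mutual incentives usually raise the steady resource level more than unilateral ones. Proposition 5.1 shows that they are also the incentives that make dynamic exploitation possible.

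## VI. Conclusion and Future Work

The steady-state value of [2] remains optimal among all policies when there is one responsible population. With several, it can be exceeded, and we determined the worst-case factors. We have not computed $U_\infty$ or $U_{\rm fin}$ for an individual instance whose factor exceeds one. That problem remains open, as does the dynamic version of the game in [3].

## Appendix

The letters $K,c$ denote positive constants that may change from line to line and never depend on $T$. We write $\operatorname{logit}\xi=\log\frac{\xi}{1-\xi}$ and $a^+=\max\{a,0\}$. Four facts are used repeatedly.

**Monotonicity.** The derivative $\dot x_i$ has the sign of $X_i(n)-x_i$. Hence $x_i\to X_i(n)$ if $n$ is held fixed. If $n(t)\in[n_1,n_2]$ for $t\ge t_1$, then
$$\min\{x_i(t_1),X_i(n_2)\}\le x_i(t)\le\max\{x_i(t_1),X_i(n_1)\}.\tag{2}$$

**Prescribing the resource.** A continuation of $n(t)$ with Lipschitz logit determines $x$ and $y$. By (1), it is produced by
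$$u=\frac{h(x)+\theta_0y-\epsilon^{-1}\frac d{dt}\operatorname{logit}n}{1-y}.$$
This rate is bounded, since $y$ decreases. It is nonnegative whenever
$$\tfrac d{dt}\operatorname{logit}n\le\epsilon h(x).\tag{3}$$

**Total consumption.** Uniformly in $u$ and $T$,
$$J_T(u)=\int_0^Tn\,h(x)\,dt+\frac1\epsilon\log(1-n(T))+O(1).\tag{4}$$
Indeed, Assumption 1 gives $g_0\le-\gamma$ for some $\gamma>0$, so $y/(1-y)\le Ke^{-\gamma t}$. By (1),
$$u(1-y)n=nh(x)+\theta_0yn+\frac1\epsilon\frac d{dt}\log(1-n).$$
Thus (4) holds for $\tilde J_T=\int_0^Tu(1-y)n\,dt$, and in particular $0\le\tilde J_t\le K(1+t)$. Integration by parts then gives $0\le J_T-\tilde J_T\le K\int_0^Te^{-\gamma t}d\tilde J_t=O(1)$.

**Storage functions.** Define
$$q_i=\int_{1/2}^{x_i}\frac{d\xi}{\xi(1-\xi)D_i(\xi)},\qquad\psi_i=\int_0^{x_i}\frac{d\xi}{(1-\xi)D_i(\xi)}.$$
The map $x_i\mapsto q_i$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Also $\psi_i\ge0$ and $|\psi_i-q_i^+|\le K$. Along (1) we have $\dot q_i=N_i(x_i)-n$ and $\dot\psi_i=x_i\dot q_i$. So for every real $\lambda$,
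$$(k_ix_i-\lambda)n=(k_ix_i-\lambda)N_i(x_i)-\frac d{dt}(k_i\psi_i-\lambda q_i).\tag{5}$$

### A. Analysis of the dynamical system

*Proof of Theorem 3.1.* Let $x^*=X(n^*)$ and
$$V=\sum_ik_i\int_{x_i^*}^{x_i}\frac{\xi-x_i^*}{\xi(1-\xi)D_i(\xi)}d\xi+\frac1\epsilon\int_{n^*}^n\frac{\xi-n^*}{\xi(1-\xi)}d\xi .$$
This is finite and nonnegative, also when some $x_i^*\in\{0,1\}$. Under $u\equiv\alpha$,
$$\dot V=\sum_ik_i(x_i-x_i^*)(N_i(x_i)-n^*)+(n-n^*)\big(H(n^*)-\alpha+(\theta_0+\alpha)y\big).$$
The definition of $X_i$ gives $(x_i-x_i^*)(N_i(x_i^*)-n^*)\le0$, and we have $N_i'\le-c$. Since $y$ is integrable and $V\ge0$,
$$c\int_0^T|x-x^*|^2dt+(\alpha-H(n^*))\int_0^T(n-n^*)\,dt\le K.\tag{6}$$

**(1)** Divide (6) by $T$.

**(2)** By (6), $|x-x^*|^2$ is integrable. It is also Lipschitz, so $x\to x^*$. As $\ddot x_j$ is bounded, $\dot x_j\to0$. Since $0<x_j^*<1$, this forces $n\to N_j(x_j^*)=n^*$.

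**(3)** Let $\bar n=\limsup\bar n_T$. If $\bar n>0$, item 1 and continuity give $H(\bar n)\ge\alpha$. In all cases,
$$\limsup J_T/T=\alpha\bar n\le\bar nH(\bar n)\le U^*.\tag{7}$$
Conversely, let $n^*$ maximize $nH(n)$, and apply item 1 with $\alpha\uparrow H(n^*)$.

**(4)** Choose $\alpha\in(0,H(n^*))$ outside the finite set $h(\{0,1\}^m)$, and $n_1\in(n^*,1)$ with $H(n_1)=\alpha$. Item 2 applies at $n_1$. So under $u\equiv\alpha$ there is a time $t_1$ with $n(t_1)>n^*$ and $h(\underline x)>0$, where $\underline x_i=\min\{x_i(t_1),X_i(n(t_1))\}$.

From $t_1$, lower $n$ linearly to $n^*$ and hold it there. By (2), $h(x)\ge h(\underline x)>0$, so (3) holds. The limits follow from monotonicity and (4). ∎

### B. Analysis of optimal consumption for one responsible population

*Proof of Theorem 4.1.* We drop the index $1$, except on $\alpha_1$ and $\theta_1$. Let $F(x)=(kx-\alpha_1)N(x)$ and $\bar\alpha=\alpha_1/k$. Direct calculation gives
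$$F''(x)=-\frac{2kYD(\bar\alpha)}{D(x)^3}<0,\qquad F'(1)=\frac{kr(r+\tau)-\theta_1Y}{(r+\tau)^2}.$$
Also $F(\bar\alpha)=0<F'(\bar\alpha)$. So $F$ has a unique maximizer $x^*\in(\bar\alpha,1]$, and $N(x^*)>0$. If $nH(n)>0$, then $n\le N(X(n))$, so $nH(n)\le F(X(n))$. It follows that $U^*=F(x^*)$, and that $N(x^*)$ is the only maximizer of $nH(n)$.

The utility assigned in [2] to the rate $kx-\alpha_1\in[0,\theta_1]$ is $F(x)^+$, and larger rates get zero. Hence $\alpha^*=kx^*-\alpha_1$. The number $F'(1)$ has the sign of $r-C$, so $x^*=1$ exactly when $r\ge C$.

Let $\Phi=k\psi-\alpha_1q$. By (4) and (5), uniformly in $u$,
$$U^*T-J_T=\int_0^T(U^*-F(x))\,dt+\Phi(x(T))+\frac1\epsilon\log\frac1{1-n(T)}+O(1).\tag{8}$$
Put $\kappa=\theta_1/(r+\tau)$. Since $\Phi'(x)=\frac{kx-\alpha_1}{x(1-x)D(x)}$, the function $\Phi(x)-\kappa\log\frac1{1-x}$ is bounded below on $(0,1)$ and bounded on each interval $[c,1)$. Every term on the right of (8) is therefore bounded below. This proves $J_T\le U^*T+K$ for all $u$.

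**(b)** Here $F'(x^*)=0$, so $U^*-F(x)\le K(x-x^*)^2$. By Theorem 3.1(2), every term of (8) is bounded under $u\equiv\alpha^*$.

**(a)** Here $\ell>0$, $U^*=\theta_1\ell$, and
$$c(1-x)^d\le U^*-F(x)\le K(1-x)^d.$$
Write $z=\operatorname{logit}x$, so that $\dot z=D(x)(N(x)-n)$.

*Constant rates.* Suppose a constant $\alpha$ has $\limsup J_T/T=U^*$. Equality in (7) forces $\bar n=\ell$ and $\alpha=\theta_1$. Then
$$\tfrac d{dt}\operatorname{logit}n=\epsilon\big((\theta_0+\theta_1)y-k(1-x)\big).$$
As $y$ is integrable, $n$ converges, necessarily to $\ell$. Thus $1-x$ is integrable, $x\to1$, and $\dot z\to0$. It follows that $1-x=e^{-o(t)}$, while $y\le Ke^{-\gamma t}$. So $n$ is eventually decreasing, and hence eventually at least $\ell$. From then on, $\dot z\le D(x)(N(x)-\ell)\le K(1-x)$. This makes $z$ bounded above, contradicting $x\to1$.

*Lower bound on the loss.* Suppose $U^*T-J_T\le b\log T$ for all large $T$, with $0<b<\kappa/d$. The term $\Phi$ in (8) gives $1-x(T)\ge cT^{-b/\kappa}$. The integral in (8) is then at least $cT^{1-bd/\kappa}$ for large $T$, a contradiction.

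*Matching policies.* A $C^1$ path $z(t)$ with Lipschitz derivative is generated by the resource path $n=N(x)-\dot z/D(x)$. There is $\eta>0$ such that $|\dot z|,|\ddot z|\le\eta$ imply
$$\frac\ell2\le n\le\frac{1+v}2,\qquad\Big|\frac d{dt}\operatorname{logit}n\Big|\le\frac{\epsilon\theta_1}4 .$$
By (3), such a path is feasible as long as $h(x)\ge\theta_1/4$.

Begin with $u\equiv\theta_1/2$. By Theorem 3.1(2), $h(x)\to\theta_1/2$ and $\dot z\to0$. From a large time $t_1$, follow
$$z(t)=z(t_1)+\chi(t)+\big(\dot z(t_1)-\dot\chi(t_1)\big)(1-e^{t_1-t}),$$
where $\chi$ is one of
$$\chi_\infty(t)=\frac1d\log\frac t{t_1}+2\log\frac{\log t}{\log t_1},\qquad\chi_T(t)=\frac\eta4\int_{t-1}^t\big(\min\{\xi-t_1,T-\xi\}\big)^+d\xi .$$
This matches $z$ and $\dot z$, and hence $n$, at $t_1$. For large $t_1$, both choices have $\chi\ge0$ and $|\dot\chi|,|\ddot\chi|\le\eta/2$, and $\dot z(t_1)-\dot\chi(t_1)$ is as small as we wish. So one $t_1$, independent of $T$, makes all these paths feasible.

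On these paths $1-x$ lies between constant multiples of $e^{-\chi}$. By (8),
$$U^*T-J_T\le K\int_{t_1}^Te^{-d\chi}dt+\kappa\chi(T)+K.$$
The integral is bounded for both choices. The choice $\chi_\infty$ loses at most $\frac\kappa d\log T+O(\log\log T)$. The choice $\chi_T$ has $\chi_T(T)\le\eta/4$, so it loses $O(1)$ at time $T$. ∎

### C. Upper bounds for several responsible populations

Let $P_i(n)=k_inX_i(n)$, so that $nH(n)=\sum_iP_i(n)-An$.

**Lemma 1.** If $r_i\le s_i$, then $P_i$ is concave on $[0,v_i]$. If $r_i>s_i$, it is strictly convex on $[\ell_i,v_i]$. In both cases there is $w_i\in(0,v_i)$ such that $P_i$ is concave and nondecreasing on $[0,w_i]$, and nonincreasing on $[w_i,1]$.

*Proof.* Drop the index. On $(\ell,v)$, with $x=X(n)$,
$$P'(n)=k\Big(x-\frac{nD(x)^2}Y\Big),\qquad P''(n)=\frac{2k(r-s)D(x)^3}{Y^2}.$$
If $\ell>0$, then $P(n)=kn$ on $[0,\ell]$, and the slope drops at $\ell$. This proves the first two claims.

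For $r\le s$, let $w$ be a maximizer of $P$. For $r>s$, take $w=\ell>0$. On $[\ell,v]$ the function $P$ is then convex with its minimum $0$ at $v$, so it is nonincreasing. ∎

The next lemma divides the total degradation $A$ among the populations so that no group is worth more than $U^*$.

**Lemma 2.** There are $\lambda_i\in[0,k_iX_i(0)]$ with $\sum_i\lambda_i=A$ such that the functions $f_i(n)=P_i(n)-\lambda_in$ satisfy
$$\sum_{i\in\mathcal I}f_i(n)\le U^*\quad\text{for all }\mathcal I\subseteq\{1,\dots,m\}\text{ and }n\in[0,1].$$

*Proof.* The function $\bar P_i(n)=P_i(\min\{n,w_i\})$ is concave and nondecreasing, with slope $k_iX_i(0)$ at $0$. The concave function $\sum_i\bar P_i(n)-An$ has slope $H(0)>0$ at $0$ and slope $-A$ at $1$. It therefore has a maximizer $n^\circ\in(0,1)$. Choose supergradients $\lambda_i$ of $\bar P_i$ at $n^\circ$ with sum $A$. They lie in $[0,k_iX_i(0)]$.

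On $[n^\circ,1]$, both $\bar P_i(n)-\lambda_in$ and $P_i-\bar P_i$ are nonincreasing, and so is their sum $f_i$. It therefore suffices to consider $n\le n^\circ$.

On $[0,n^\circ]$ every $f_i$ is nonnegative. This is clear if $\lambda_i=0$. If $\lambda_i>0$, then $n^\circ\le w_i$, so $f_i=\bar P_i-\lambda_in$ is nondecreasing there, with $f_i(0)=0$. Hence $\sum_{\mathcal I}f_i(n)\le\sum_{i=1}^mf_i(n)=nH(n)\le U^*$. ∎

*Proof of Theorem 4.2(a) and (b).* For $\lambda\le k_iX_i(0)$, let
$$P_i^*(\lambda)=\max_{0\le n\le v_i}\big(P_i(n)-\lambda n\big)\ge0 .$$
Then $(k_i\xi-\lambda)N_i(\xi)\le P_i^*(\lambda)$ for all $\xi\in[0,1]$. If $N_i(\xi)\ge0$, take $n=N_i(\xi)$ in the maximum. Otherwise $\xi>X_i(0)$, and the left side is negative. When $r_i\le s_i$, concavity also gives
$$P_i(n)=\min_{\lambda\le k_iX_i(0)}\big(P_i^*(\lambda)+\lambda n\big),\qquad0\le n\le v_i.\tag{9}$$

Take any horizons $T_j\to\infty$ and policies $u_j$. The functions of $\sigma\in[0,1]$
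$$\frac1{T_j}\int_0^{\sigma T_j}n\,dt,\qquad\frac{q_i(\sigma T_j)}{T_j},\qquad\frac1{T_j}\int_0^{\sigma T_j}k_ix_in\,dt$$
are uniformly Lipschitz. Along a subsequence they converge uniformly to Lipschitz functions $M,Q_i,\Pi_i$ that vanish at $0$. Along it, (4) gives
$$\limsup_j\frac{J_{T_j}(u_j)}{T_j}\le\sum_iE_i,\qquad E_i:=\Pi_i(1)-\lambda_iM(1).\tag{10}$$
The limits have two properties.

- **(L1)** For each $\lambda\le k_iX_i(0)$, the function $\Pi_i-\lambda M+k_iQ_i^+-\lambda Q_i-P_i^*(\lambda)\sigma$ is nonincreasing. This follows by integrating (5) and using $|\psi_i-q_i^+|\le K$.
- **(L2)** Almost everywhere, $Q_i'\le v_i-M'$. On $\{Q_i<0\}$, equality holds almost everywhere and $\Pi_i'=0$. Indeed, $\dot q_i=N_i(x_i)-n\le v_i-n$, and $x_i\to0$ uniformly on compact subsets of $\{Q_i<0\}$.

Since $0\le\lambda_i\le k_i$, we have $k_iQ_i^+-\lambda_iQ_i\ge0$. So (L1) and Lemma 2 give $E_i\le P_i^*(\lambda_i)\le U^*$ for every $i$. By (10), it remains to show $\sum_{\mathcal I}E_i\le U^*$, where $\mathcal I$ is the set of populations not counted by $m_{++}$ in (a), or by $m_+$ in (b).

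**(a)** Fix one policy $u_j=u$. Let $\underline n=\liminf\bar n_T$, and choose $T_j$ with $\bar n_{T_j}\to\underline n$. Then $M(1)=\underline n$ and $M(\sigma)\ge\underline n\sigma$. We claim that $\Pi_i(1)\le P_i(\underline n)$ whenever $r_i\le s_i$.

If $\underline n>v_i$, then (L2) gives $Q_i(\sigma)\le(v_i-\underline n)\sigma<0$ for $\sigma>0$. Hence $\Pi_i(1)=0$.

If $\underline n\le v_i$, then $Q_i(1)\ge0$. Otherwise, with $\sigma_0$ the last zero of $Q_i$, (L2) would give
$$0>Q_i(1)=v_i(1-\sigma_0)-M(1)+M(\sigma_0)\ge(v_i-\underline n)(1-\sigma_0)\ge0.$$
So (L1) yields $\Pi_i(1)\le P_i^*(\lambda)+\lambda\underline n$ for every $\lambda\le k_iX_i(0)$, and (9) proves the claim.

Therefore $\sum_{\mathcal I}E_i\le\sum_{\mathcal I}f_i(\underline n)\le U^*$.

**(b)** Choose $T_j,u_j$ with $J_{T_j}(u_j)/T_j\to U_{\rm fin}$, and let $r_i\le0$. Then $g_i\le s_i(1-x_i)$, so $\frac d{dt}\frac{x_i}{1-x_i}\le s_i$. Thus $q_i^+\le K\log(2+t)$ for every policy, and $Q_i\le0$.

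We claim that $\Pi_i'\le P_i(M')$ almost everywhere. Where $Q_i<0$, this follows from (L2). At almost every point where $Q_i=0$, we have $Q_i'=0$. There (L2) gives $M'\le v_i$, and (L1) gives $\Pi_i'\le P_i^*(\lambda)+\lambda M'$ for all $\lambda\le k_iX_i(0)$. Now (9) proves the claim.

Therefore $\sum_{\mathcal I}E_i\le\int_0^1\sum_{\mathcal I}f_i(M')\,d\sigma\le U^*$. ∎

### D. Sharpness of the factors

*Proof of Theorem 4.2(c).* Let $\mu$ be the factor in question. Population $0$, the constant $\epsilon$ and the initial state are arbitrary. Fix $\delta\in(0,1/8)$.

**The instances.** Set $w_i=\delta^i$, $\alpha_i=1/m$ and $\theta_i=k_i-1/m$, so that $A=1$. Population $i$ has one of the following types, with $w=w_i$.

| Type | $r$ | $s$ | $\tau$ | $p$ | $k$ | $\ell$ | $v$ |
|---|---|---|---|---|---|---|---|
| I | $0$ | $1$ | $\frac1{2w}$ | $\frac1{2w}-1$ | $\frac2w$ | $0$ | $2w$ |
| II | $1$ | $1$ | $\frac1w-1$ | $\frac1{2w}-1$ | $\frac1w$ | $w$ | $2w$ |
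| III | $1$ | $\delta w$ | $\frac1w-1$ | $\frac{\delta w}2$ | $\frac1w$ | $w$ | $\frac23$ |

Each type satisfies Assumptions 1 and 2, since $s,\tau,p>0$, $r\ge0$ and $\ell<v$.

For the long-run factor, the first $m-m_{++}$ populations have type II and the rest have type III. For the finite-horizon factor, the first $m_+$ have type II and the rest have type I. The case $m_+=0$ is trivial, since then $\mu=1$. So in both instances we may assume that the populations with $r_i>0$ are $1,\dots,b$, with $b\ge1$.

**The constant-rate value.** Each type has $\max P_i=P_i(w_i)=1$ and $P_i(n)\le2n/w_i$. Each also has $P_i(n)\le\delta$ for $n\ge2w_i$. For type III, the last bound follows from
$$X(n)=\frac{(s+p)(v-n)}{(s+p)(v-n)+(r+\tau)(n-\ell)}\le s,\qquad2w\le n\le v.$$
So $P_i\le4\delta$ outside $(2\delta w_i,2w_i)$. These intervals are disjoint, and hence
$$U^*\le1+4m\delta.\tag{11}$$

**The policy.** Let $n_-=\delta^{b+1}\le\delta^2$. Then $X_1(n_-)=1$ and $H(n_-)>0$. By Theorem 3.1(4), we can reach a time $t_0$ with $n(t_0)=n_-$ and $x_1(t_0)\ge1-\delta$. Put
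$$\beta=2\delta(1-2\delta),\qquad t_r=|\operatorname{logit}n_-|/\epsilon .$$
For $L\ge t_r/\delta^2$, repeat the following cycle of length $L$ from time $t_0$:

1. Hold $n=n_-$ for time $(1-\beta)L-2t_r$.
2. Raise $\operatorname{logit}n$ at speed $\epsilon$ until $n=1/2$.
3. Hold $n=1/2$ for time $\beta L$.
4. Lower $\operatorname{logit}n$ at speed $\epsilon$ until $n=n_-$.

On any initial segment of a cycle, the mean of $n$ is at most $\delta^2+\beta/2+t_r/L\le\delta$. Since $\dot q_1\ge\delta-n$, we get $x_1\ge1-\delta$ for all $t\ge t_0$. Thus $h(x)\ge(1-\delta)/\delta-1\ge1$, and (3) holds.

**The contributions.** We bound $\int k_ix_in\,dt$ from below. Constants are now independent of $L$.

*Population 1.* Phase 3 alone gives at least $(1-\delta)\beta L/(2\delta)\ge(1-3\delta)L$ in every cycle.

*Populations $2\le i\le b$.* Since $\ell_i\le\delta^2$, there is $B\ge q_i(t_0)$ such that $N_i(x_i)\le2\delta^2$ whenever $q_i\ge B$. Let $t^*$ be the end of some phase 3. Every interval $[t,t^*]$ with $t\ge t_0$ spends a fraction at least $\beta$ in phase 3. The mean of $n$ on it is therefore at least $\beta/2\ge2\delta^2$.

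If $q_i(t^*)>B$, integrating $\dot q_i\le2\delta^2-n$ from the last earlier time with $q_i=B$ gives a contradiction. So $q_i(t^*)\le B$. As $\dot q_i\le1$, it follows that $\psi_i\le K$ at the end of every cycle. Now use (5) with $\lambda=0$, together with $k_iN_i\ge k_i\ell_i=1$. For every $j\ge1$,
$$\int_{t_0}^{t_0+jL}k_ix_in\,dt\ge\int_{t_0}^{t_0+jL}x_i\,dt-K.\tag{12}$$

In phase 1, $\dot q_i\ge\ell_i-n_->0$. So in a cycle that starts with $x_i\ge c$, the fraction $x_i$ exceeds $1-\delta$ after a bounded time. Its integral over that cycle is at least $(1-3\delta)L-K$. This applies to the first cycle for both types. For type III it applies to every cycle, because (2) gives $x_i\ge\min\{x_i(t_0),X_i(1/2)\}>0$.

*Population $b+1$, if present.* It has type I and $w_{b+1}=n_-$. While $n$ is held at $n_-$, the quantity $k_{b+1}x_{b+1}n$ tends to $P_{b+1}(w_{b+1})=1$. It contributes at least $(1-\beta)L-o(L)$ in the first cycle.

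**Conclusion.** All other contributions are nonnegative. Also $A\int n\,dt\le\delta L$ per cycle, and $n\le1/2$, so the logarithm in (4) is bounded.

In the long-run instance, population 1 and all type III populations contribute in every cycle. There are exactly $\mu$ such populations. Since $J_T$ is nondecreasing in $T$, (4) and (12) give $U_\infty\ge\mu(1-3\delta)-\delta-K/L$.

In the finite-horizon instance, take $T=t_0+L$. Populations $1,\dots,\mu$ contribute, so $U_{\rm fin}\ge\mu(1-3\delta)-\delta$.

Let $L\to\infty$, divide by the bound (11), and let $\delta\to0$. ∎

### E. Analysis of the incentive thresholds

*Proof of Proposition 5.1.* Both "only if" statements follow from Theorem 4.2.

**(a)** Let $r_1>0$, so that $\ell_1>0$. Choose $a$ and $n'<1$ with $\theta_1v_1<a<\theta_1n'$. For small $w<\ell_1/4$, give population 2 the payoffs of type I, with $k_2=2a/w$ and $\alpha_2=w$. Then $\max P_2=P_2(w)=a$, and $P_2=0$ beyond $2w$. Since $P_1(n)-\alpha_1n\le\theta_1\min\{n,v_1\}$, we get $U^*\le a+2w\theta_1$. Also $wH(w)=a+w(\theta_1-w)\ge a$.

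Let $\beta=\ell_1/2$. Use Theorem 3.1(4) to hold $n=w$ until time $(1-\beta)T$. Then raise $\operatorname{logit}n$ at speed $\epsilon\theta_1/2$ until $n=n'$, and hold it there. On $[(1-\beta)T,T]$, the inequality $\dot q_1\ge\ell_1-n$ gives $q_1\ge(\ell_1-w-\beta)T-K\to\infty$. So $h(x)\ge\theta_1-w-o(1)$ on that interval, and (3) holds for large $T$. By (4),
$$U_{\rm fin}\ge(1-\beta)a+\beta n'(\theta_1-w).$$
This exceeds $a+2w\theta_1$ for small $w$.

**(b)** Let $r_1>s_1$. Take $r_2=0$ and $\alpha_2=1$, and choose $s_2,p_2$ with $v_2\in(\ell_1,v_1)$. As $\tau_2\to0$, we have $X_2\to1$ pointwise on $[0,v_2)$. So for small $\tau_2$, all maximizers of $nX_2(n)$ lie in $(\ell_1,v_2)$. As $k_2\to\infty$, we have $nH(n)/k_2\to nX_2(n)$ uniformly. Fix $k_2$ so large that $nH(n)$ has a maximizer $n^*\in(\ell_1,v_2)$.

Choose $\rho>0$ with $n^*\pm\rho\in(\ell_1,v_2)$ and $H(n^*+\rho)>0$. By Lemma 1,
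$$\Delta:=\tfrac12\big(P_1(n^*+\rho)+P_1(n^*-\rho)\big)-P_1(n^*)>0.$$
Now multiply the four payoffs of population 2 by $\nu>0$. This leaves $N_2$, $H$ and $U^*$ unchanged.

Hold $n=n^*+\rho$ until a time $t_0$ at which $x$ is close to $X(n^*+\rho)$. Then alternate between the levels $n^*\pm\rho$, holding each for time $L$ and joining them by linear ramps of equal duration. By (2), $h(x)\ge H(n^*+\rho)/2$, and $x$ stays in a compact subset of $(0,1)^2$ that does not depend on $L$ or $\nu$. A fixed, long enough ramp duration therefore satisfies (3). The mean of $n$ over a period is $n^*$.

Convergence of $x_1$ under fixed $n$ is uniform on that compact set. So we may fix $L$, independently of $\nu$, such that the mean of $k_1x_1n$ over every period is at least $P_1(n^*)+\Delta/2$.

Define $q_2$ with the unscaled payoffs, and let $q^*$ be its value at $X_2(n^*)$. Put $\tilde q=q_2+\nu\int_{t_0}^t(n-n^*)\,dt$. Then $|\tilde q-q_2|\le K\nu$ and $\dot{\tilde q}=\nu(N_2(x_2)-n^*)$. The right side is a strictly decreasing function of $q_2$ that vanishes at $q^*$. Hence $\limsup|q_2-q^*|\le2K\nu$, and the lower long-run mean of $k_2x_2n$ is at least $P_2(n^*)-O(\nu)$.

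By (4), $U_\infty\ge U^*+\Delta/2-O(\nu)$, which exceeds $U^*$ for small $\nu$. ∎
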